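# On the branching of *CD*-regular solutions of complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For Karush–Kuhn–Tucker systems, *CD*-regularity of the natural residual mapping or of the Fischer–Burmeister mapping is equivalent to strong regularity. For general complementarity problems it is weaker. We measure the difference by the local solution set of the perturbed linearized problem, which is a single point under strong regularity. For every $s\ge3$ we construct a linear complementarity problem in $s$ variables with a *b*-regular solution at which both mappings are *CD*-regular, and which splits into $2^{s-2}+1$ solutions under arbitrarily small perturbations. This is optimal within a factor $5/4+o(1)$: if the natural residual mapping is *CD*-regular at a solution with $p$ degenerate indices, the set in question has at most $(5/16+o(1))2^p$ connected components. Under *BD*-regularity of either mapping its dimension is at most $\lfloor p/2\rfloor$. For homogeneous linear complementarity problems whose Fischer–Burmeister mapping stays *BD*-regular under all small changes of the matrix, the bound is $\lfloor (s+1)/3\rfloor$. Both dimension bounds are attained, even with *CD*-regularity in place of *BD*-regularity.

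**Keywords** Mixed complementarity problem · Natural residual function · Fischer–Burmeister function · *CD*-regularity · Strong regularity · Number of solutions · Hyperplane arrangement

## 1 Introduction

Let $\Phi:\mathbb R^s\to\mathbb R^s$, and let $[\ell,u]$ be a box with possibly infinite bounds $\ell_i<u_i$. The mixed complementarity problem (MCP) is to find $z$ such that

$$z\in[\ell,u],\qquad \langle\Phi(z),y-z\rangle\ge0\quad\forall y\in[\ell,u].\tag{1.1}$$

All our examples are homogeneous linear complementarity problems (LCPs)

$$z\ge0,\qquad Mz\ge0,\qquad\langle z,Mz\rangle=0,\tag{1.2}$$

considered at the solution $\bar z=0$.

Let $\psi$ be the natural residual function $\min\{a,b\}$ or the Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$. Then (1.1) is equivalent to the equation $\Psi(z)=0$, where

$$\Psi_i(z)=\begin{cases}\Phi_i(z)&\text{if }\ell_i,u_i\text{ are both infinite},\\ \psi(z_i-\ell_i,\Phi_i(z))&\text{if only }\ell_i\text{ is finite},\\ -\psi(u_i-z_i,-\Phi_i(z))&\text{if only }u_i\text{ is finite},\\ \psi(z_i-\ell_i,-\psi(u_i-z_i,-\Phi_i(z)))&\text{if both are finite}.\end{cases}\tag{1.3}$$

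We write $\Psi_{NR}$ and $\Psi_{FB}$ for the two resulting mappings.

Throughout, $\bar z$ is a solution of (1.1), $\Phi$ is differentiable near $\bar z$, its derivative is continuous at $\bar z$, and $M=\Phi'(\bar z)$. The rows of $M$ and of the identity matrix $I$ are denoted by $M_i$ and $e^i$, and $\mathbf 1$ is a column of ones. Set

$$I_+=\{i\mid\ell_i<\bar z_i<u_i\},\qquad N=\{i\mid\Phi_i(\bar z)\ne0\},\qquad I_0=\{1,\dots,s\}\setminus(I_+\cup N).$$

Let $p=|I_0|$ be the number of degenerate indices. For (1.2) we have $p=s$.

The $B$-differential $\partial_B\Psi(\bar z)$ consists of the limits of Jacobians of $\Psi$ along sequences of differentiability points tending to $\bar z$. Its convex hull is Clarke's generalized Jacobian $\partial\Psi(\bar z)$. Let $S$ be the circle $(\alpha-1)^2+(\beta-1)^2=1$, and let $B$ be the disc it bounds. For both mappings, the rows of each $J\in\partial_B\Psi(\bar z)$ have the form

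$$J_i=\begin{cases}M_i&\text{if }i\in I_+,\\ \alpha_iM_i+\beta_ie^i&\text{if }i\in I_0,\\ e^i&\text{if }i\in N,\end{cases}\tag{1.4}$$

with $(\alpha_i,\beta_i)\in S$; see [9]. For $\Psi_{NR}$ only the pairs $(1,0)$ and $(0,1)$ occur. Allowing all pairs in $S$, or all choices of these two pairs, gives the outer estimates $\Delta_{FB}(\bar z)$ and $\Delta_{NR}(\bar z)$, respectively. Matrices in $\partial\Psi(\bar z)$ satisfy (1.4) with $(\alpha_i,\beta_i)\in B$, so that

$$\alpha_i\ge0,\qquad\beta_i\ge0,\qquad0<\alpha_i+\beta_i\le2+\sqrt2.\tag{1.5}$$

Izmailov and Kurennoy [9] proved that strong regularity of $\bar z$ is equivalent to nonsingularity of all matrices in $\operatorname{conv}\Delta_{NR}(\bar z)$, and also of all matrices in $\operatorname{conv}\Delta_{FB}(\bar z)$. For Karush–Kuhn–Tucker (KKT) systems they showed that these estimates can be replaced by the generalized Jacobians themselves. For the general MCP this replacement fails, by examples in two variables.

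One could still hope for a quantitative substitute. If all matrices in $\partial\Psi(\bar z)$ are nonsingular, then $\Psi$ has a Lipschitz local inverse [1, Sect. 7.1]. This might be expected to leave the perturbed problem with few solutions, especially if it holds for both mappings and all matrices in $\Delta_{NR}(\bar z)$ are nonsingular as well. We show that these assumptions together save only a constant factor in the trivial bound $2^p$. The best asymptotic constant lies between $1/4$ and $5/16$. We do not determine it in general.

Section 2 introduces the perturbed problem and reviews earlier work. Section 3 contains the example with $2^{s-2}+1$ solutions (Theorem 3.1) and the upper bound (Theorem 3.2). It also shows that the example is exactly extremal under a rank condition and for generic perturbations (Proposition 3.1). Section 4 gives the two dimension bounds (Proposition 4.1). It then shows that bounded parts of the solution set of any LCP in $m$ variables can branch from a *CD*-regular solution, with the least possible number of additional variables (Theorem 4.1).

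## 2 Regularity conditions and solution branches

**Definition 2.1** The mapping $\Psi$ is *BD-regular* (*CD-regular*) at $\bar z$ if $\partial_B\Psi(\bar z)$ (respectively, $\partial\Psi(\bar z)$) contains no singular matrix. The solution $\bar z$ is *b-regular* if $\Delta_{NR}(\bar z)$ contains no singular matrix.

Strong regularity [15] concerns the perturbed linearized problem

$$z\in[\ell,u],\qquad\langle\Phi(\bar z)+M(z-\bar z)-r,\,y-z\rangle\ge0\quad\forall y\in[\ell,u].\tag{2.1}$$

It requires that for small $r$ this problem have exactly one solution near $\bar z$, and that this solution be Lipschitz in $r$. Semistability requires only that the solutions near $\bar z$ of the MCP with mapping $\Phi-r$ be within $O(\|r\|)$ of $\bar z$. Each condition in Definition 2.1 implies semistability and follows from strong regularity [9].

For $i\in I_0$, let $\theta_i=1$ if $\bar z_i=\ell_i$ and $\theta_i=-1$ if $\bar z_i=u_i$. Put

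$$a_i=\theta_i(e^i-M_i),\qquad\xi_i(d)=a_id+\theta_ir_i.$$

For small $d$ and $r$, the natural residual of (2.1) at $\bar z+d$ equals $F(d;r)$, where

$$F_i(d;r)=\begin{cases}M_id-r_i&\text{if }i\in I_+,\\ d_i-\theta_i\max\{0,\xi_i(d)\}&\text{if }i\in I_0,\\ d_i&\text{if }i\in N.\end{cases}\tag{2.2}$$

We use (2.2) for all $d$ and $r$, and define

$$Z(r)=\{d\in\mathbb R^s\mid F(d;r)=0\}.$$

This is a union of at most $2^p$ convex polyhedra, each lying in a translate of $\ker J$ for some $J\in\Delta_{NR}(\bar z)$. Also $Z(tr)=tZ(r)$ for $t>0$, so whatever occurs for some $r$ occurs for arbitrarily small $r$. In the case of (1.2), $Z(r)$ is the solution set of the LCP with mapping $Mz-r$.

If $d\in Z(0)$, then $\bar z+td$ solves the MCP perturbed by a term of size $o(t)$ as $t\downarrow0$. Hence semistability gives $Z(0)=\{0\}$, and by homogeneity the points of $Z(r)$ are of size $O(\|r\|)$. In that case, for small $r$, the set $\bar z+Z(r)$ is exactly the set of solutions of (2.1) near $\bar z$.

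**Definition 2.2** A vector $r$ is *nondegenerate* if at each $d\in Z(r)$ we have $\xi_i(d)\ne0$ for all $i\in I_0$, and the Jacobian of $F(\cdot\,;r)$ is nonsingular. The points of $Z(r)$ are then called *branches*.

Every $r$ outside a finite union of proper subspaces is nondegenerate. For such $r$ and semistable $\bar z$, the implicit function theorem matches the branches with the solutions near $\bar z$ of the nonlinear MCP with mapping $\Phi-tr$, for small $t>0$.

The number of solutions of an LCP has been studied since Murty [13], usually through sign conditions on principal minors or through degree theory [2, 7, 10, 12]. See [8] for the equivalent absolute value equations. We know of no earlier estimates under *CD*-regularity. The closest result is [3, Example 2], reproduced as [9, Example 3.2]: for (1.2) with

$$M=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix},\tag{2.3}$$

both mappings are *CD*-regular at $0$, while $Z(\mathbf 1)$ is a segment. Direct sums of two-dimensional examples can give at most $3^{s/2}$ branches under *CD*-regularity, an exponentially small fraction of $2^s$.

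We will obtain elements of the $B$-differential as follows.

**Lemma 2.1** *Let $\Psi$ be $\Psi_{NR}$ or $\Psi_{FB}$, and let $d\neq0$. There exists $J\in\partial_B\Psi(\bar z)$ satisfying (1.4) with*

$$(\beta_i,\alpha_i)=\psi'(\theta_id_i,\theta_iM_id)\tag{2.4}$$

*for every $i\in I_0$ for which this derivative exists.*

*Proof* Take differentiability points $z^k=\bar z+t_kd^k$ with $t_k\downarrow0$ and $d^k\to d$, such that $\Psi'(z^k)$ converges. Each of the two functions $\psi$ is positively homogeneous, and is continuously differentiable on the open set where it is differentiable. The chain rule gives (2.4) for indices with one finite bound. If both bounds are finite, the additional occurrence of $\psi$ in (1.3) is evaluated near $(u_i-\ell_i,0)$. At that point $\psi$ is smooth with gradient $(0,1)$, so the limit is the same. □

## 3 The number of branches

### 3.1 A lower bound

The next lemma isolates the feature of (2.3) that keeps the generalized Jacobians away from part of their outer estimates. Set $\kappa=1-1/\sqrt2$.

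**Lemma 3.1** *In problem (1.2), let $i\ne j$ satisfy $M_i-e^i=-(M_j-e^j)$, where $M_i$ is not a multiple of $e^i$ and $M_j$ is not a multiple of $e^j$. Then the coefficients in (1.4) of every matrix in $\partial\Psi_{NR}(0)\cup\partial\Psi_{FB}(0)$ satisfy*

$$\alpha_i+\alpha_j\ge\kappa,\qquad\beta_i+\beta_j\ge\kappa.$$

*Proof* The coefficients in rows $i$ and $j$ are uniquely determined and depend linearly on the matrix. It therefore suffices to consider $\Psi'(z)$ at a differentiability point $z$.

The linear mapping $z\mapsto(z_i,M_iz)$ is onto $\mathbb R^2$. Hence $\psi$ is differentiable at $(z_i,M_iz)$, with gradient $(\beta_i,\alpha_i)$, and the same holds for $j$. For both functions $\psi$, wherever the gradient exists, we have $\partial\psi/\partial b\ge\kappa$ if $a\ge b$, and $\partial\psi/\partial a\ge\kappa$ if $a\le b$. Since $z_i-M_iz=-(z_j-M_jz)$, one of the two pairs has $a\ge b$ and the other has $a\le b$. As all coefficients are nonnegative, both inequalities follow. □

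We attach such a pair of rows to the negative of the triangular matrix used by Murty [14] in his analysis of pivoting methods.

**Example 3.1** Let $n=s-2\ge1$. Let $L\in\mathbb R^{n\times n}$ have ones strictly below the diagonal and zeros elsewhere. Set

$$A=-(I+2L),\qquad M=\begin{pmatrix}A&12\cdot\mathbf 1&-12\cdot\mathbf 1\\-\mathbf 1^{\mathrm T}&1&0\\ \mathbf 1^{\mathrm T}&0&1\end{pmatrix},$$

$$q_i=2^i-1\quad(i=1,\dots,n),\qquad q_{n+1}=2^n,\qquad q_{n+2}=1.$$

**Theorem 3.1** *For problem (1.2) with the matrix of Example 3.1, the solution $0$ is b-regular, and both $\Psi_{NR}$ and $\Psi_{FB}$ are CD-regular at $0$. For every $t>0$, the vector $r=-tq$ is nondegenerate and $Z(r)$ consists of exactly $2^{s-2}+1$ points.*

*Proof* Put $A(g)=A+g\mathbf 1\mathbf 1^{\mathrm T}$. Every principal submatrix of $A(g)$ has the same form as $A(g)$, and $(I+2L)^{-1}\mathbf 1=(1,-1,1,\dots)^{\mathrm T}$. By the determinant formula for a rank-one update, the principal minors of $A(g)$ of even order equal $1$, and those of odd order equal $g-1$. In particular, all of them are positive when $g>1$.

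Consider a principal minor of $M$ involving $j\in\{0,1,2\}$ of the last two indices. Taking the Schur complement turns it into a principal minor of $A(12j)$. Thus all principal minors of $M$ belong to $\{-1,1,11,23\}$, which proves *b*-regularity.

Write $z=(x,v_1,v_2)$ with $x\in\mathbb R^n$. Let $J$ belong to either generalized Jacobian, and suppose that $Jz=0$. With $t_j=\alpha_{n+j}/(\alpha_{n+j}+\beta_{n+j})$, the last two equations give

$$v_1=t_1\mathbf 1^{\mathrm T}x,\qquad v_2=-t_2\mathbf 1^{\mathrm T}x.$$

The first $n$ equations then become

$$\big(\operatorname{diag}(\alpha_1,\dots,\alpha_n)A(g)+\operatorname{diag}(\beta_1,\dots,\beta_n)\big)x=0,\qquad g=12(t_1+t_2).\tag{3.1}$$

Lemma 3.1 applies to the last two rows of $M$. Together with (1.5), it yields

$$g\ge\frac{12\kappa}{2+\sqrt2}=18-12\sqrt2>1.$$

The determinant of the matrix in (3.1) is

$$\sum_{K\subset\{1,\dots,n\}}\det A(g)_{KK}\prod_{i\in K}\alpha_i\prod_{i\notin K}\beta_i,$$

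which is positive by (1.5). Hence $x=0$, and then $z=0$. This proves *CD*-regularity of both mappings.

It remains to solve the LCP with $w=Mz+q$. For $z\ge0$ we have $w_{n+2}>0$, so $v_2=0$ in every solution.

Suppose first that $v_1=0$. Put $X_i=x_1+\dots+x_i$ and $X_0=0$. Then

$$w_i=c_i-x_i,\qquad c_i=2^i-1-2X_{i-1},\qquad i=1,\dots,n.$$

If $0\le X_{i-1}\le2^{i-1}-1$, then $c_i\ge1$, and the $i$th complementarity condition holds exactly for $x_i=0$ and $x_i=c_i$. Both choices are strictly complementary, and both give $0\le X_i\le2^i-1$. By induction we obtain $2^n$ vectors $x$. All of them give solutions, since $w_{n+1}=2^n-X_n>0$.

Suppose now that $v_1>0$. Then $v_1=\mathbf 1^{\mathrm T}x-2^n$, and $x$ solves the LCP with matrix $A(12)$ and constant terms $q_i-12\cdot2^n$. This is a $P$-matrix LCP, so it has exactly one solution [2]. That solution is

$$x_1=\dots=x_{n-1}=0,\qquad x_n=2^n+1/11.$$

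Indeed, this gives $w_n=0$, $w_i=2^i+1/11$ for $i<n$, and $v_1=1/11$.

Thus there are $2^n+1$ solutions, all strictly complementary. Since the principal minors of $M$ are nonzero, $-q$ is nondegenerate. Scaling by $t$ completes the proof. □

The flowchart in [9] contains six conditions strictly weaker than strong regularity. Example 3.1 satisfies all six.

### 3.2 Upper bounds

The $B$-differential of a componentwise minimum of affine mappings is described by the regions of a central hyperplane arrangement; see [4] for a detailed study. A perturbation translates the hyperplanes and creates new regions. We will bound the number of new regions, and then show that the old regions contain few solutions.

For nonzero row vectors $a_1,\dots,a_n$, let $\nu$ be the number of index sets $K$, including the empty set, such that $a_i$, $i\in K$, are linearly independent. Set

$$T=\{\sigma\in\{-1,1\}^n\mid\text{there is }d\text{ with }\sigma_ia_id>0\text{ for all }i\}.$$

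For $c\in\mathbb R^n$, define $C$ in the same way with $a_id+c_i$ in place of $a_id$. Then

$$T=C\cap(-C).\tag{3.2}$$

One inclusion follows by taking large positive and negative multiples of $d$. The other follows by subtracting points that realize $\sigma$ and $-\sigma$.

Call $c$ *generic* if the hyperplanes $\{d\mid a_id+c_i=0\}$, $i\in K$, have a common point only when their normals are independent. Almost every $c$ is generic. For generic $c$, Zaslavsky's formula for the number of regions [16] gives $|C|=\nu$.

**Lemma 3.2** *For any nonzero $a_1,\dots,a_n$:*

(a) $\nu-|T|\le\frac5{16}\,2^n$;

(b) *at most $\sqrt n\,2^n$ edges of the cube $\{-1,1\}^n$ join $T$ to its complement.*

*Proof* (a) We prove by induction on $n$ that

$$|T|\ge2(2/3)^j\nu-2^{n-j}\quad\text{for every integer }j.\tag{3.3}$$

For $n=0$ we have $|T|=\nu=1$, and (3.3) reads $(1+2^j)/2\ge(4/3)^j$. If $j\ge0$, the left side is at least $2^{j/2}$, which suffices. If $j<0$, use convexity of $t\mapsto t^{|j|}$ between $1/2$ and $1$.

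Let $n\ge1$, and let exactly $k\ge1$ of the vectors be parallel to $a_n$. Denote by $T',\nu'$ the quantities for the other $n-k$ vectors. Denote by $T'',\nu''$ those for their projections onto $a_n^\perp$, which are nonzero. The hyperplane $a_n^\perp$ cuts in two precisely the regions indexed by $T''$, and an independent set contains at most one of the $k$ parallel vectors. Therefore

$$|T|=|T'|+|T''|,\qquad\nu=\nu'+k\nu''.$$

Since $\nu''\le\nu'$,

$$\nu\le\frac{k+1}2(\nu'+\nu'')\le(3/2)^{k-1}(\nu'+\nu'').$$

Apply the induction hypothesis to both smaller families, with $j-k+1$ in place of $j$, and add. This gives

$$|T|\ge2(2/3)^j(3/2)^{k-1}(\nu'+\nu'')-2^{n-j},$$

and (3.3) follows. Adding the cases $j=1$ and $j=2$ with weights $1/4$ and $3/4$ proves (a).

(b) Fix a generic $c$. The edges in direction $i$ with both ends in $C$ correspond to the regions of the arrangement induced on the $i$th hyperplane. That arrangement is again generic, so the number of these edges equals the number of independent sets containing $i$. Consequently, the number of edges leaving $C$ is

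$$\sum_{K\text{ independent}}(n-2|K|)\le\frac12\sum_{K\subset\{1,\dots,n\}}\big|n-2|K|\big|\le\sqrt n\,2^{n-1}.$$

The last step uses the Cauchy–Schwarz inequality and $\sum_K(n-2|K|)^2=n2^n$. By (3.2), an edge leaving $T$ leaves $C$ or leaves $-C$. This proves (b). □

We return to the MCP. Let $E=\{i\in I_0\mid a_i\ne0\}$ and $n=|E|$, and form $T$ from the vectors $a_i$, $i\in E$. For $\sigma\in\{-1,1\}^E$, let $J_\sigma\in\Delta_{NR}(\bar z)$ have row $M_i$ where $\sigma_i=1$ and row $e^i$ where $\sigma_i=-1$. This determines $J_\sigma$, since $M_i=e^i$ on $I_0\setminus E$. On the convex set

$$P_\sigma=\{d\mid\sigma_i\xi_i(d)\ge0,\ i\in E\},$$

the mapping $F(\cdot\,;r)$ is affine with linear part $J_\sigma$. By Lemma 2.1,

$$\operatorname{conv}\{J_\sigma\mid\sigma\in T\}\subset\partial\Psi_{NR}(\bar z).\tag{3.4}$$

**Lemma 3.3** *Let $\Psi_{NR}$ be CD-regular at $\bar z$, and let $d\in Z(r)\cap P_\sigma$ and $d'\in Z(r)\cap P_{\sigma'}$. If all vertices of the smallest face of the cube containing $\sigma$ and $\sigma'$ belong to $T$, then $d=d'$.*

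*Proof* By (2.2), $0=F(d;r)-F(d';r)=J(d-d')$. Here $J_i$ is a convex combination of $M_i$ and $e^i$ if $\sigma_i\ne\sigma_i'$, and the other rows are those of $J_\sigma$. Such a $J$ is a convex combination of the matrices $J_\rho$ at the vertices $\rho$ of the face. By (3.4), it is nonsingular. □

**Theorem 3.2** *Let $\Psi_{NR}$ be CD-regular at a solution $\bar z$ of the MCP (1.1), and let $p\ge1$. Then for every $r$ the set $Z(r)$ has at most*

$$\Big(\frac5{16}+\sqrt2\,p^{-1/4}\Big)2^p$$

*connected components.*

*Proof* If $n=0$, Lemma 3.3 leaves at most one point in $Z(r)$. Suppose that $n\ge1$. The stated bound increases with $p$, so it suffices to prove it with $n$ in place of $p$.

Select one point in each component. Choose $h\in\mathbb R^E$ so that the hyperplanes $\xi_i(d)+h_i=0$ form a generic arrangement and avoid the selected points. Take $h$ small enough not to change any nonzero sign of $\xi_i$ at these points. Label each selected point $d$ by the sign vector $\sigma\in C$ of $\xi(d)+h$. Then $d\in P_\sigma$. The labels are distinct, because each set $Z(r)\cap P_\sigma$ is convex.

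By (3.2) and Lemma 3.2(a), at most $\frac5{16}2^n$ labels lie outside $T$. It remains to bound the set $Y$ of labels in $T$.

For $\sigma\in Y$, let $b(\sigma)$ be the number of its neighbors outside $T$. For $\rho\in T$, let $\mu(\rho)$ be the number of elements of $Y$ equal or adjacent to $\rho$. By Lemma 3.3, no two elements of $Y$ are adjacent. Hence $\mu(\sigma)=1$ for $\sigma\in Y$.

Let $\rho\in T$ be obtained from $\sigma\in Y$ by reversing coordinate $i$. Suppose that reversing another coordinate $j$ of $\rho$ gives an element of $Y$. Lemma 3.3 shows that the fourth vertex of this square is outside $T$. That vertex is the neighbor of $\sigma$ in direction $j$. It follows that $\mu(\rho)\le1+b(\sigma)$.

Let each $\rho\in T$ with $\mu(\rho)>0$ divide a unit weight equally among the elements of $Y$ equal or adjacent to it. Each $\sigma\in Y$ receives at least

$$1+\frac{n-b(\sigma)}{1+b(\sigma)}=\frac{n+1}{1+b(\sigma)},$$

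and the total weight is at most $2^n$. The Cauchy–Schwarz inequality and Lemma 3.2(b) now give

$$|Y|^2\le\sum_{\sigma\in Y}\frac1{1+b(\sigma)}\ \sum_{\sigma\in Y}\big(1+b(\sigma)\big)\le\frac{2^n}{n+1}\,(1+\sqrt n)\,2^n\le\frac{2\cdot4^n}{\sqrt n}.$$

Thus $|Y|\le\sqrt2\,n^{-1/4}2^n$, as required. □

If the rows $M_i-e^i$, $i\in I_0$, are linearly independent, then $T$ is the whole cube. In this case (3.4) and [9] show that *CD*-regularity of $\Psi_{NR}$ is equivalent to strong regularity. In Example 3.1 the kernel of $M-I$ is spanned by $(0,\dots,0,1,1)^{\mathrm T}$, so a single dependence among these rows already permits $2^{s-2}+1$ branches. With a single dependence, this is the exact maximum.

**Proposition 3.1** *Let $\Psi_{NR}$ be CD-regular at $\bar z$, let $p\ge3$, and let the rows $M_i-e^i$, $i\in I_0$, have rank at least $p-1$. Then $|Z(r)|\le2^{p-2}+1$ for every nondegenerate $r$.*

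*Proof* If the nonzero $a_i$ are independent, Lemma 3.3 gives $|Z(r)|\le1$. Otherwise $E=I_0$, and up to scaling there is exactly one dependence $\sum_iy_ia_i=0$. Let $k\ge2$ be the size of its support.

By Gordan's theorem, $\sigma\notin T$ exactly when $\sigma$ agrees on this support with the signs of $y$ or with those of $-y$. The function $\sum_iy_i\xi_i(d)$ is constant, so at most one of these two possibilities is realized by the signs of $\xi(d)$. Distinct branches have distinct sign vectors. Hence at most $2^{p-k}$ branches have sign vectors outside $T$.

By (3.4), the determinants of $J_\sigma$, $\sigma\in T$, have a common sign $\delta$. For every $d$ we have $F(d;0)=J_\sigma d$ with some $\sigma\in T$, and $\|F(d;r)-F(d;0)\|\le\|r\|$. Since the convex hull in (3.4) is compact and contains no singular matrix, the linear homotopy from $F(\cdot\,;r)$ to a fixed $J_\sigma$, $\sigma\in T$, has no zeros outside a large ball. Thus $F(\cdot\,;r)$ has degree $\delta$ on large balls; see [5, Sect. 2.1] for the properties of degree.

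It follows that $|Z(r)|=2\omega+1$, where $\omega$ counts the branches whose Jacobian determinant has sign $-\delta$. Their sign vectors are outside $T$, so $\omega\le2^{p-k}$. This settles the case $k\ge3$.

If $k=2$, then $T$ consists of the vertices of two faces of the cube. By Lemma 3.3, each face accounts for at most one branch. Therefore $|Z(r)|\le2^{p-2}+2$. Since $|Z(r)|$ is odd and $p\ge3$, the result follows. □

Lemma 3.2(a) holds with equality for two pairs of parallel vectors with no further dependence. Lowering the constant $5/16$ in Theorem 3.2 would therefore require more than a count of the new regions.

## 4 Dimension and shape of the solution set

We now consider nonisolated solutions. We also ask what happens when regularity does not rely on exact relations between the rows of $M$, such as the one in Lemma 3.1.

**Definition 4.1** A regularity property of problem (1.2) at $0$ is *persistent* if it holds for every matrix in some neighborhood of $M$.

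Persistent *CD*-regularity of $\Psi_{NR}$ implies strong regularity. Indeed, for small $\varepsilon>0$ the matrix $(M-\varepsilon I)-I$ is nonsingular. By the observation preceding Proposition 3.1, $M-\varepsilon I$ is then a $P$-matrix, and hence so is $M$. The Fischer–Burmeister mapping will turn out to behave differently.

**Proposition 4.1**

(a) *If $\Psi_{NR}$ or $\Psi_{FB}$ is BD-regular at a solution $\bar z$ of the MCP (1.1), then $\dim Z(r)\le\lfloor p/2\rfloor$ for all $r$.*

(b) *If $\Psi_{FB}$ is persistently BD-regular for problem (1.2), then $\dim Z(r)\le\lfloor(s+1)/3\rfloor$ for all $r$.*

*Proof* It suffices to bound $m=\dim W$, where $W=\ker J$ and $J\in\Delta_{NR}(\bar z)$. Assume that $m\ge1$. For $d\in W$ and $i\in I_0$, at least one of $d_i$ and $M_id$ is zero. Put $\eta_i(d)=\theta_i(d_i+M_id)$.

For both functions $\psi$ we have $\psi'(a,0)=(0,1)$ if $a>0$, and $\psi'(0,b)=(1,0)$ if $b>0$. Thus, for each nonzero $d\in W$, Lemma 2.1 provides $J'\in\partial_B\Psi(\bar z)$ such that

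$$J'_i=J_i\quad\text{whenever }i\notin I_0\text{ or }\eta_i(d)>0.\tag{4.1}$$

These rows vanish on $W$. If $J'$ is nonsingular, at least $m$ of its rows do not vanish on $W$.

(a) Choose a nonzero $d\in W$ so that $\eta_i(d)=0$ only if $\eta_i$ vanishes identically on $W$. For such an index, both $e^i$ and $M_i$ vanish on $W$, and so does $J_i'$ by (1.4). Replacing $d$ by $-d$ if necessary, we may assume that at most $p/2$ of the numbers $\eta_i(d)$ are negative. Only the corresponding rows of $J'$ can be nonzero on $W$. Hence $m\le p/2$.

(b) Choose a nonzero $d\in W$ with $\eta_1(d)=\dots=\eta_{m-1}(d)=0$. Choose its sign so that at most $(s-m+1)/2$ components of $\eta(d)$ are negative.

Let $J$ have rows $M_i$ for $i\in K$ and $e^i$ for $i\notin K$, and let $\chi$ be the indicator vector of $K$. Take $\lambda$ with $\lambda^{\mathrm T}d=1$. For small $\varepsilon>0$, define

$$U=I+\varepsilon\chi\lambda^{\mathrm T},\qquad\widetilde M=\big(M+\varepsilon(\mathbf 1-\chi)\lambda^{\mathrm T}\big)U^{-1}.$$

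Let $\widetilde J$ have rows $\widetilde M_i$ for $i\in K$ and $e^i$ otherwise. Its kernel contains the $m$-dimensional space $UW$, and

$$Ud+\widetilde MUd=\eta(d)+\varepsilon\mathbf 1.$$

At most $(s-m+1)/2$ components of this vector are nonpositive. The problem with matrix $\widetilde M$ is *BD*-regular by persistence. Applying (4.1) to $\widetilde J$ and $Ud$ gives $m\le(s-m+1)/2$, that is, $3m\le s+1$. □

Both bounds are attained, and within them the solution set can be as complicated as that of an arbitrary LCP. Let $\operatorname{SOL}(q,A)$ denote the solution set of the LCP with mapping $Ax+q$.

**Definition 4.2** The matrix $M$ in (1.2) *reproduces* $A\in\mathbb R^{m\times m}$ if, for every $q\in\mathbb R^m$ and $R>0$, there exist $r$ and an injective affine mapping that takes $\{x\in\operatorname{SOL}(q,A)\mid\|x\|<R\}$ onto a relatively open subset of $Z(r)$.

**Lemma 4.1** *Partition $M$ into blocks, with $M_{11}$ of order $m$. If $M_{22}$ is nonsingular and $M_{11}-M_{12}M_{22}^{-1}M_{21}=\varepsilon A$ with $\varepsilon>0$, then $M$ reproduces $A$.*

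*Proof* Choose $\gamma$ so large that $y(x)=\gamma\mathbf 1-M_{22}^{-1}M_{21}x$ is positive for $\|x\|<R$. Set $r=(\gamma M_{12}\mathbf 1-\varepsilon q,\ \gamma M_{22}\mathbf 1)$. The second block of $M(x,y)-r$ is $M_{22}(y-y(x))$. When it vanishes, the first block is $\varepsilon(Ax+q)$. Hence the points $(x,y)\in Z(r)$ with $\|x\|<R$ and $y>0$ are exactly the points $(x,y(x))$ with $x\in\operatorname{SOL}(q,A)$ and $\|x\|<R$. □

The persistent construction uses Gale's lemma [6], in the form based on the alternating moment curve [11, Sect. 3.5]. We include its short proof.

**Lemma 4.2** *Let $m\ge1$ and $s\ge3m-1$. Let $W\subset\mathbb R^s$ consist of the vectors $((-1)^if(i))_{i=1}^s$, where $f$ is a polynomial of degree less than $m$. Every nonzero vector in $W$ has at most $m-1$ zero components and at least $m$ negative components. Every nonzero vector in $W^\perp$ has more than $m$ nonzero components.*

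*Proof* The claims on zero and nonzero components follow from nonsingularity of Vandermonde matrices. Suppose that a vector in $W$ has at most $m-1$ negative components, and delete their indices from $1,\dots,s$. Each deletion shortens the longest subsequence of alternating parity by at most two. So there remains such a subsequence of length $s-2(m-1)\ge m+1$.

The polynomial $f$ weakly alternates in sign on $m+1$ of these points. Its divided difference on them is zero, and all terms of this divided difference have the same weak sign. Thus $f$ vanishes at all these points, and $f=0$. □

**Theorem 4.1** *Let $A\in\mathbb R^{m\times m}$, $m\ge1$, be arbitrary.*

(a) *If $s\ge2m$, then $A$ is reproduced by a matrix $M\in\mathbb R^{s\times s}$ for which both $\Psi_{NR}$ and $\Psi_{FB}$ are CD-regular at $0$.*

(b) *If $s\ge3m-1$, then $A$ is reproduced by a matrix $M\in\mathbb R^{s\times s}$ for which $\Psi_{FB}$ is persistently CD-regular at $0$.*

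*In both cases $M$ can be chosen symmetric if $A$ is symmetric. For $A=0$, neither bound on $s$ can be lowered.*

*Proof* (a) It suffices to treat $s=2m$, since an identity block can be appended. For small $\varepsilon\ge0$, set

$$H=(2I-\varepsilon A)^{-1},\qquad M^\varepsilon=\begin{pmatrix}H&I-H\\I-H&H\end{pmatrix}.$$

The Schur complement of the lower right block is $2I-H^{-1}=\varepsilon A$. By Lemma 4.1, $M^\varepsilon$ reproduces $A$ when $\varepsilon>0$.

For small $\varepsilon$, Lemma 3.1 applies to each pair of rows $i,m+i$. Thus every matrix in either generalized Jacobian has the form $\operatorname{diag}(\alpha)M^\varepsilon+\operatorname{diag}(\beta)$, where

$$(\alpha_j,\beta_j)\in B\quad(j=1,\dots,2m),\qquad\beta_i+\beta_{m+i}\ge\kappa\quad(i=1,\dots,m).$$

These conditions define a compact set independent of $\varepsilon$. The matrix $M^0$ is a direct sum of copies of (2.3), up to a permutation. So for $\varepsilon=0$ the determinant equals

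$$\prod_{i=1}^m\frac{\alpha_i\beta_{m+i}+\alpha_{m+i}\beta_i+2\beta_i\beta_{m+i}}2.$$

By (1.5), this is positive on the compact set. It remains positive there for all small $\varepsilon$.

(b) Let $W$ be as in Lemma 4.2, and let $\Pi$ be the orthogonal projector onto $W^\perp$. We claim that $\Psi_{FB}$ is *CD*-regular at $0$ for all $M$ near $\Pi$.

Let $\Omega(M)$ be the set of $(\alpha,\beta)$ with all pairs in $S$ for which there is a unit vector $d$ satisfying

$$(\beta_i,\alpha_i)=\psi'(d_i,M_id)\quad\text{whenever }(d_i,M_id)\ne0.$$

The graph of $\Omega$ is closed, and its values lie in a fixed compact set. The mapping $\Psi_{FB}$ is not differentiable at $0$, since it is positively homogeneous and not odd. So each $J\in\partial_B\Psi_{FB}(0)$ is a limit of Jacobians at points $z^k\ne0$. Take for $d$ an accumulation point of $z^k/\|z^k\|$, and use (1.4) for the rows with $(d_i,M_id)=0$. This shows that $J=\operatorname{diag}(\alpha)M+\operatorname{diag}(\beta)$ for some $(\alpha,\beta)\in\Omega(M)$.

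Suppose that the claim fails along a sequence of matrices tending to $\Pi$. By Carathéodory's theorem and compactness, there exist $(\alpha,\beta)\in\operatorname{conv}\Omega(\Pi)$ and $v\ne0$ with

$$\alpha_i(\Pi v)_i+\beta_iv_i=0,\qquad i=1,\dots,s.$$

By (1.5), $v_i(\Pi v)_i\le0$ for every $i$. Summing gives $\Pi v=0$, so $v\in W$. The support $K$ of $v$ therefore omits at most $m-1$ indices, and $\beta_i=0$ for $i\in K$.

Since all coefficients are nonnegative, some element of $\Omega(\Pi)$ itself has $\beta_i=0$ on $K$. The partial derivative $1-a/\sqrt{a^2+b^2}$ vanishes only for $a>0$, $b=0$. Hence the unit vector $d$ associated with this element satisfies

$$d_i\ge0,\qquad(\Pi d)_i=0,\qquad i\in K.$$

The vector $\Pi d\in W^\perp$ has at most $m-1$ nonzero components, so it is zero by Lemma 4.2. Then $d$ is a nonzero vector in $W$ with at most $m-1$ negative components. This contradicts the same lemma and proves the claim.

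Now partition $\Pi$ as in Lemma 4.1. No nonzero vector of $W$ vanishes in its first $m$ components, so $\Pi_{22}$ is positive definite. Since $\operatorname{rank}\Pi=s-m$, the Schur complement of $\Pi_{22}$ is zero. For small $\varepsilon>0$, the matrix

$$M=\Pi+\varepsilon\begin{pmatrix}A&0\\0&0\end{pmatrix}$$

therefore reproduces $A$, and by the claim it has the required persistent property.

Both constructions preserve symmetry. Finally, $\operatorname{SOL}(0,0)=\mathbb R^m_+$, so a matrix reproducing $A=0$ has $\dim Z(r)\ge m$ for some $r$. Proposition 4.1 then forces $s\ge2m$ in (a) and $s\ge3m-1$ in (b). □

Taking $A=0$ with the largest admissible $m$ shows that both bounds in Proposition 4.1 are attained. For $m=1$ and $s=2$, both constructions then reduce to (2.3).

Taking $A=-I$ and $q=\mathbf 1$ in part (b) gives $2^m$ strictly complementary solutions with nonsingular Jacobians. They survive small changes of $M$ and $r$. Thus for $s\ge2$ there is a nonempty open set of matrices for which $\Psi_{FB}$ is *CD*-regular and at least $2^{\lfloor(s+1)/3\rfloor}$ branches occur. For $\Psi_{NR}$, an open set of *CD*-regular problems admits only one branch.

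The symmetric examples are optimization problems. The matrices $M^0$ and $\Pi$ are positive semidefinite and have no nonzero nonnegative vectors in their kernels. Hence, for small $\varepsilon$, the origin is the unique minimizer of $\frac12\langle z,Mz\rangle$ over $z\ge0$. With $A=-I$, small linear perturbations of this objective have exponentially many stationary points near the origin. By [9, Sect. 4], neither residual mapping of the KKT system of the same problem can be *CD*-regular.

Table 1 collects the bounds. The value $2^s$ is attained by $M=-I$ and $r=-\mathbf 1$. The dimension $s-1$ is attained by $M=\mathbf 1\mathbf 1^{\mathrm T}$ and $r=\mathbf 1$, while dimension $s$ would require $M=0$, which is not semistable. The two entries given as ranges remain undetermined.

**Table 1** Largest number of branches and largest dimension of $Z(r)$ for problem (1.2), $s\ge3$

| Property at $0$ | Number of branches | Dimension |
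|---|---|---|
| Semistability | $2^s$ | $s-1$ |
| *BD*-regularity of $\Psi_{NR}$ or of $\Psi_{FB}$ | $2^s$ | $\lfloor s/2\rfloor$ |
| *b*-regularity | $2^s$ | $0$ |
| *CD*-regularity of $\Psi_{FB}$ | from $2^{s-2}+1$ to $2^s$ | $\lfloor s/2\rfloor$ |
| *CD*-regularity of $\Psi_{NR}$, or of both mappings | from $2^{s-2}+1$ to $(5/16+o(1))2^s$ | $\lfloor s/2\rfloor$ |
| Strong regularity | $1$ | $0$ |
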